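# How Far Do Source Labels Carry in a Contrastive Representation? The Minimax Rate of Linear Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier built from contrastive features and the labels of one domain often works on a second, disjoint domain. HaoChen, Wei, Kumar and Ma (2022) explained this through three parameters of the positive-pair graph: the leakage $\alpha$ out of a cluster, the conductance $\gamma$ inside a cluster, and the average relative expansion $\tau$ between matching classes. Their bound on the target error with $r$ classes is $O(r\log^2(1/\alpha)/(\tau\gamma^8))$, and the optimal rate has remained unknown. We prove that it is $\exp(-\Theta(\gamma^2\tau))$. A closed-form linear head attains this rate, and its guarantee extends to approximate minimizers of the contrastive loss. No rule that sees the features and the source labels does better, in any feature dimension. The previously analyzed head has polynomial error however it is tuned. When no target class is rare, one round of self-training lowers the error to $\exp(-\Theta(\gamma^2/\alpha))$, which is optimal even if target labels are available.

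## 1. Introduction

Contrastive pre-training gives a simple method for unsupervised domain adaptation. One learns a representation from unlabeled data of both domains, fits a linear head with source labels, and applies that head to the target. The method is competitive in practice although the two domains stay far apart in feature space (Shen et al., 2022). This phenomenon is called *linear transferability*.

HaoChen et al. (2022) trace it to the positive-pair graph. A sketch of a dog and a photo of a dog rarely form a positive pair, but they do so more often than a sketch of a dog and a photo of a cat. If *every* target point has this preference, their error bound is exponentially small, up to a polynomial prefactor. That hypothesis requires each target point to have a direct edge to the source. If the preference holds only *on average* over a class, their bound decays like $1/\tau$ and is vacuous until $\tau$ exceeds $r\gamma^{-8}\log^2(1/\alpha)$. This leaves a basic question:

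<p align="center"><b><i>When matching classes are related only on average, how small can the target error be, and can a linear head achieve it?</i></b></p>

We answer the question up to constants in the exponent. For the upper bound, we read the flow between clusters from the small eigenvalues of the graph and control the error in $L^p$ for large $p$. For the lower bound, we rewire a graph using only directions that the representation discards. The features stay the same while the correct target labels change.

Our **main contributions** are:

1. We give a linear head with target error $O(\exp(-c\gamma^2\tau))$. The bound has no prefactor in $r$, $\alpha$ or $\gamma$, and it grows only linearly with the excess pre-training loss (Theorem 5.4).
2. We prove a matching lower bound for all heads, linear or not, and all feature dimensions (Theorem 5.5). We also show that the head of HaoChen et al. can have error $\Omega(\tau^{-2})$ for every value of its parameter (Theorem 5.3).
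3. We determine the rate when no target class is rare (Theorem 5.7). We also show that the one remaining pointwise assumption cannot be replaced by an average (Proposition 5.8).

## 2. Related Work

**Linear transferability.** Shen et al. (2022) prove transfer for stochastic block models. The closest work is HaoChen et al. (2022), whose model, loss and assumptions we adopt. With $m$ clusters, $k\ge 2m$ features and domains of comparable mass, they prove two bounds for *preconditioned feature averaging* (PFA). Under average relative expansion the error is $O(r\log^2(1/\alpha)/(\tau\gamma^8))$. If every target point sends a $\rho$ fraction of its weight to the matching source class, and much less to the others, the error is $O(r\alpha^{-2}\gamma^{-4})\exp(-\Omega(\rho\gamma^2/\alpha^2))$. Theorem 5.4 improves both guarantees. We know of no earlier lower bound against all heads in this model.

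**Learning on augmentation graphs.** The spectral view of contrastive learning is due to HaoChen et al. (2021). Wei et al. (2021) and Cai et al. (2021) analyze self-training and label propagation under expansion assumptions, with a classifier trained for consistency on augmentations. Our heads use frozen features only. In their study of novel class discovery, Sun et al. (2023) express one block of an eigenvector as a resolvent applied to the other block. We use this identity in Appendix D.2.

**Nearly decomposable Markov chains.** The slow eigenfunctions of a weakly coupled chain are close to cluster indicators (Simon and Ando, 1961; Deuflhard et al., 2000). Peng et al. (2015) give an $L^2$ version for well-clustered graphs. Our $L^p$ estimate combines two classical tools: contour perturbation theory (Kato, 1966) and interpolation of a spectral gap to $L^p$ (see Cattiaux et al., 2010). Abbe et al. (2022) use high moments of eigenvector errors to obtain exponential clustering rates in random models. Our graphs are deterministic.

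## 3. Setup

**Data setup.** Let $\mathcal X$ be a set of $N$ points and let $w(x,x')$ be a symmetric distribution of positive pairs, with marginal $w(x)>0$. Write $w(A)$ and $w(A,B)$ for the corresponding sums over sets, and let
$$\phi(A,B)=w(A,B)/w(A).$$
The set $\mathcal X$ is partitioned into $m$ clusters. Among them are $2r$ distinct clusters, $r\ge2$: the source classes $S_1,\dots,S_r$ and the target classes $T_1,\dots,T_r$. Their unions are $S$ and $T$. For $\alpha\in(0,1/2]$, $\gamma\in(0,1]$, $\tau>1$ and $\kappa\ge1$, the assumptions are:

- **(A1) Leakage.** $\phi(\{x\},\mathcal X\setminus C)\le\alpha$ for every cluster $C$ and every $x\in C$.
- **(A2) Conductance.** $\phi(A,C\setminus A)\ge\gamma$ for every cluster $C$ and every nonempty $A\subset C$ with $w(A)\le w(C)/2$.
- **(A3) Average relative expansion.** $\phi(T_i,S_i)\ge\tau\alpha^2$ and $\phi(T_i,S_i)\ge\tau\,\phi(T_i,S_j)$ for all $i\ne j$.
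- **(A4) Domain sizes.** $w(S)\le\kappa\,w(T)$.

Our upper bounds use (A3) only through the **margin**
$$\Delta=\min_{i\ne j}\big[\phi(T_i,S_i)-\phi(T_i,S_j)\big].$$
Assumption (A1) gives $\Delta\le\alpha$, and (A3) gives $\Delta\ge(\tau-1)\alpha^2$. The two assumptions also force $\tau\le1/\alpha$.

**Learning goal.** A *transfer rule* receives a representation $f:\mathcal X\to\mathbb R^k$, the marginal $w(\cdot)$, the labeled source classes, the set $T$, and the parameters above. It may be randomized, and it does not see the pair weights. It outputs a classifier $g$, whose target error is
$$\mathcal E_T(g)=\frac1{w(T)}\sum_{i=1}^r w\big(\{x\in T_i:g(x)\ne i\}\big).$$
As in HaoChen et al. (2022), heads are computed from population quantities.

## 4. A Linear Head for Cross-Domain Transfer

### 4.1. Linear Heads as Spectral Filters

Inner products and $L^p$ norms of functions are taken with respect to $w(\cdot)$. The Laplacian
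$$(Lg)(x)=\frac1{w(x)}\sum_{x'}w(x,x')\,\big(g(x)-g(x')\big)$$
is self-adjoint. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$ and orthonormal eigenfunctions $\psi_l$. Let $M=I-L/2$, with eigenvalues $\nu_l=1-\lambda_l/2\in[0,1]$. The representation is trained with the spectral contrastive loss
$$\mathcal L(f)=\mathbb E_{(x,x')\sim w}\|f(x)-f(x')\|^2+2\|\Sigma-I_k\|_F^2,\qquad\Sigma=\mathbb E[ff^\top].$$
Write $\mathrm{ex}(f)=\mathcal L(f)-\min\mathcal L$, where the minimum is over all maps to $\mathbb R^k$. Define the operator $(K_fg)(x)=f(x)^\top\mathbb E[gf]$. The following facts are standard.

**Lemma 4.1.**

(a) $\mathrm{ex}(f)=2\big(\|K_f-M\|_{\rm HS}^2-\sum_{l>k}\nu_l^2\big)$. The minimizers are exactly the maps $f$ for which $K_f$ is a truncation of $M$ to $\min\{k,N\}$ leading eigenfunctions.

(b) If $h(0)=0$, then $f(x)^\top\Sigma^\dagger h(\Sigma)\,\mathbb E[gf]=(h(K_f)g)(x)$ for every function $g$.

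Let $\mu_j=\mathbb E[\mathbf 1_{S_j}f]$. Each filter $h$ defines a linear head
$$x\mapsto\arg\max_j\ f(x)^\top\Sigma^\dagger h(\Sigma)\mu_j,\tag{1}$$
with ties broken arbitrarily. PFA is the case $h(\sigma)=\sigma^t$ for an integer $t\ge1$.

### 4.2. The Flux Head

**Definition 4.2.** The **flux head** $\hat g$ is the head (1) with filter
$$h_\alpha(\sigma)=-\max\{0,\ \alpha-|1-\alpha-\sigma|\}.$$

This filter is 1-Lipschitz. It equals $\sigma-1$ on $[1-\alpha,1]$ and vanishes outside $(1-2\alpha,1)$.

**Interpretation of the flux head.** Let $q_j=-L\mathbf 1_{S_j}$. For $x\notin S_j$, the value $q_j(x)=\phi(\{x\},S_j)$ is the flow from $x$ into $S_j$. It may be zero for most target points, but its average over $T_i$ is exactly $\phi(T_i,S_j)$. The factor $\sigma-1$ turns $\mathbf 1_{S_j}$ into $q_j/2$. The cutoff then approximately averages $q_j$ over each cluster.

## 5. Theoretical Analysis

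We first state two operator estimates. We then give a small example that separates the flux head from PFA, and finally treat the general case. Full proofs are in the appendix.

### 5.1. Theoretical Setup

Let $\Pi$ be the projection onto $\psi_1,\dots,\psi_m$. Let $\Pi_0$ replace a function by its $w$-average on each cluster.

**Lemma 5.1.** Assume (A1), (A2) and $\alpha\le\gamma^2/8$. Then $\nu_l\ge1-\alpha$ for $l\le m$, and $\nu_l\le1-2\alpha$ for $l>m$. Consequently $2h_\alpha(M)=-\Pi L$. Moreover, for $2\le p\le\gamma^2/(24\alpha)$,
$$\|\Pi-\Pi_0\|_{p\to p}\le72\,\alpha p/\gamma^2.$$

**Lemma 5.2.** Under the same assumptions, every $f:\mathcal X\to\mathbb R^k$ with $k\ge m$ satisfies
$$\|h_\alpha(K_f)-h_\alpha(M)\|_{\rm HS}^2\le\mathrm{ex}(f)/2.$$

In this regime, for a minimizer with $k=m$, the weight vectors of the flux head are simply $(I-\Sigma^{-1})\mu_j$.

### 5.2. An Illustrative Example

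**Data design.** Let $\tau\ge8$, $\eta=1/(1100\tau^2)$ and $\alpha\le\eta/2$. Take
$$T_1=\{\mathsf z,\mathsf t_1\},\quad T_2=\{\mathsf t_2\},\quad S_1=\{\mathsf s_1\},\quad S_2=\{\mathsf s_2\}.$$
Before normalization, $w(\mathsf z)=\eta$, $w(\mathsf s_1)=2\tau\alpha$, and the other three vertices have mass 1. The edges are listed below. Self-loops carry the remaining mass.

| edge | $\mathsf z\mathsf t_1$ | $\mathsf t_1\mathsf s_1$ | $\mathsf z\mathsf s_2$ | $\mathsf z\mathsf t_2$ | $\mathsf t_1\mathsf t_2$ | $\mathsf t_2\mathsf s_2$ |
|---|---|---|---|---|---|---|
| weight | $\eta/4$ | $2\tau\alpha^2$ | $\alpha^2$ | $\eta\alpha/4$ | $\alpha/4$ | $\alpha/4$ |

**Theorem 5.3.** This graph satisfies (A1)–(A4) with $\gamma=1/4$ and $\kappa=1$. For every $k\ge5$, every minimizer $f$ and every $t\ge1$, PFA has target error at least $1/(3300\tau^2)$.

**Interpretation of Theorem 5.3.** PFA predicts the source class in which a $t$-step random walk is most likely to end. A short walk from $\mathsf z$ is misled by the stray edge to $\mathsf s_2$. A long walk is misled by the route through $T_2$, whose probability grows like $t^2\alpha^2$ against a signal of $t\tau\alpha^2$. No value of $t$ avoids both effects, so an exponential rate requires a different head.

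### 5.3. Main Theory

**Theorem 5.4 (upper bound).** Assume (A1), (A2), (A4) and $\Delta>0$. For every $k\ge m$ and every $f:\mathcal X\to\mathbb R^k$, the flux head satisfies
$$\mathcal E_T(\hat g)\le8\kappa\exp\!\Big(-\frac{\gamma^2\Delta}{800\,\alpha^2}\Big)+\frac{32\kappa\,\mathrm{ex}(f)}{\Delta^2}.$$

*Proof (sketch).* For a minimizer, the scores are proportional to $\Pi q_j$. The functions $\Pi_0q_j$ classify every target point with margin $\Delta$. Since $|q_j|\le\alpha$, Lemma 5.1 bounds their difference in $L^p$ by $O(\alpha^2p/\gamma^2)$. We apply Markov's inequality with $p$ of order $\gamma^2\Delta/\alpha^2$. See Appendix C.1. ∎

The lower bounds hold in the range
$$\gamma\le1/32,\qquad\alpha\le\gamma^2,\qquad2\le\tau\le1/(128\alpha).\tag{2}$$
Up to constants, this includes every case with $\gamma^2\tau\ge1$, because $\tau\le1/\alpha$ always holds.

**Theorem 5.5 (lower bound).** Assume (2), and let $r\ge3$, $m\ge2r+1$, $k\ge1$ and $\kappa\ge1$. There are two instances satisfying (A1)–(A4) that have the same marginal, clusters, labeled source classes, target domain, and set of minimizers of $\mathcal L$. Given any such minimizer, every transfer rule has expected target error at least
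$$\tfrac16\min\{1,\ \kappa\,e^{-8192\gamma^2\tau}\}$$
on one of the two instances. In both, $\phi(T_i,S_j)=0$ for all $i\ne j$.

Let $\mathcal R^*$ be the smallest worst-case expected error of a transfer rule, over instances satisfying (A1)–(A4) and minimizers $f$. Since $\Delta\ge\tau\alpha^2/2$ for $\tau\ge2$, the two theorems give the following.

**Corollary 5.6 (minimax rate).** Under (2), for $r\ge3$ and $k\ge m\ge2r+1$,
$$\tfrac16\min\{1,\ \kappa\,e^{-8192\gamma^2\tau}\}\ \le\ \mathcal R^*\ \le\ 8\kappa\,e^{-\gamma^2\tau/1600}.$$

**Interpretation of Corollary 5.6.** For bounded $\kappa$, vanishing error is possible exactly when $\gamma^2\tau\to\infty$. The scale has a simple meaning. A walk that enters another cluster can stay in one part of it for about $\gamma^{-2}$ steps. Indirect routes can therefore imitate a direct connection of strength $\alpha^2/\gamma^2$. For a target class of relative mass $e^{-p}$, they can imitate one about $p$ times stronger. The classes that cannot be labeled thus have mass $\exp(-\Theta(\gamma^2\tau))$.

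Next we consider the case without rare classes. Put $\pi_{\min}=\min_iw(T_i)/w(T)$ and $\hat T_j=\{x\in T:\hat g(x)=j\}$. The **self-trained head** $\tilde g$ is the head (1) with filter $\mathbf 1[\sigma\ge1-\alpha]$ and with $\mathbb E[\mathbf 1_{\hat T_j}f]$ in place of $\mu_j$.

**Theorem 5.7 (no rare classes).**

(a) Assume (A1), (A2), (A4) and $\gamma^2\Delta/\alpha^2\ge800\log(32\kappa/\pi_{\min})$. For every minimizer $f$ with $k\ge m$,
$$\mathcal E_T(\tilde g)\le e^{-\gamma^2/(800\alpha)}.$$

(b) Assume (2), and let $r\ge2$ and $k\ge1$. There is an instance satisfying (A1)–(A4), with $m=2r+1$ and all $2r$ classes of equal mass, that has the following property. For every minimizer $f$, every classifier that depends on $x$ only through $f(x)$ has target error at least $\frac1{4r}e^{-192\gamma^2/\alpha}$.

**Implication of Theorem 5.7.** Above the threshold in (a), the guarantee no longer depends on the strength of the link between domains. In the worst case, target labels would improve only the constant in the exponent.

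Finally, we show that the pointwise form of (A1) is needed.

**Proposition 5.8.** Replace (A1) by the condition $\phi(C,\mathcal X\setminus C)\le\alpha$ for every cluster $C$. Under (2), with $r=2$, $m=5$, $\kappa=1$ and any $k$, every transfer rule has worst-case expected error at least $1/2$.

## 6. Conclusion

Under average relative expansion, the minimax error of transfer through a spectral contrastive representation is $\exp(-\Theta(\gamma^2\tau))$. A linear head computed from the feature covariance and the source class means attains it. Nonlinear heads and additional features do not improve the worst-case rate.

**Limitations.** The constants in the upper and lower exponents differ. The minimax lower bound uses at least three classes and one cluster outside the two domains. It does not apply to methods that consult the positive pairs again after pre-training. We do not analyze the estimation of $\Sigma$ and $\mu_j$ from samples.

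## References

- E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 2022.
- T. Cai, R. Gao, J. Lee, Q. Lei. A theory of label propagation for subpopulation shift. *ICML*, 2021.
- P. Cattiaux, A. Guillin, C. Roberto. Poincaré inequality and the $L^p$ convergence of semi-groups. *Electronic Communications in Probability*, 2010.
- P. Deuflhard, W. Huisinga, A. Fischer, C. Schütte. Identification of almost invariant aggregates in reversible nearly uncoupled Markov chains. *Linear Algebra and its Applications*, 2000.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- J. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. *NeurIPS*, 2022.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
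- R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *COLT*, 2015.
- K. Shen, R. Jones, A. Kumar, S. M. Xie, J. HaoChen, T. Ma, P. Liang. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. *ICML*, 2022.
- H. Simon, A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 1961.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- Y. Sun, Z. Shi, Y. Liang, Y. Li. When and how does known class help discover unknown ones? Provable understanding through spectral analysis. *ICML*, 2023.
- C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

---

# Appendix

## A. Proof Details for Sections 4 and 5.1

### A.1. Proof of Lemma 4.1

Define $F:\mathbb R^k\to L^2(w)$ by $Fv=f^\top v$. Then $\Sigma=F^*F$ and $K_f=FF^*$. The singular value decomposition of $F$ gives (b). For (a),
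$$\mathcal L(f)=2\operatorname{tr}(LK_f)+2\big(\operatorname{tr}K_f^2-2\operatorname{tr}K_f+k\big)=2\|K_f-M\|_{\rm HS}^2+\text{const}.$$
The operators $K_f$ are exactly the positive semidefinite operators of rank at most $k$, and $M\succeq0$. The Eckart–Young–Mirsky theorem completes the proof. ∎

### A.2. Proof of Lemma 5.1

Write $L=L_0+W$, where $L_0$ contains the edges inside clusters and $W$ contains the edges between clusters. Both are positive semidefinite. By (A1), $\|W\|_{\infty\to\infty}\le2\alpha$. Self-adjointness gives the same bound on $L^1$, and Riesz–Thorin interpolation gives it on every $L^p$. We allow complex-valued functions throughout this proof.

On a cluster, $I-L_0$ is a reversible Markov kernel with stationary law proportional to $w$ and conductance at least $\gamma$. Cheeger's inequality (Sinclair and Jerrum, 1989) states that such a kernel has spectral gap at least $\gamma^2/2$. Thus $\Pi_0$ projects onto $\ker L_0$, and all nonzero eigenvalues of $L_0$ are at least $\gamma^2/2$. Since $0\preceq W\preceq2\alpha I$, Weyl's inequality gives
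$$\lambda_l\le2\alpha\quad(l\le m),\qquad\lambda_l\ge\gamma^2/2\ge4\alpha\quad(l>m).$$
This proves the claims about $\nu_l$ and $h_\alpha(M)$.

Put $\varrho=\gamma^2/(2p)$, so that $12\alpha\le\varrho\le\gamma^2/4$. The operator $e^{-tL_0}(I-\Pi_0)$ has norm at most $e^{-t\gamma^2/2}$ on $L^2$ and at most 2 on $L^\infty$. By interpolation, its norm on $L^p$ is at most $2e^{-2\varrho t}$. Hence, for $|z|=\varrho$,
$$R_0(z):=(L_0-z)^{-1}=-\frac{\Pi_0}z+\int_0^\infty e^{tz}e^{-tL_0}(I-\Pi_0)\,dt$$
satisfies $\|R_0(z)\|_{p\to p}\le3/\varrho$. It follows that $\|WR_0(z)\|_{p\to p}\le6\alpha/\varrho\le1/2$. The Neumann series then gives
$$\|(L-z)^{-1}-R_0(z)\|_{p\to p}\le36\alpha/\varrho^2.$$
The circle $|z|=\varrho$ encloses exactly the first $m$ eigenvalues of both $L$ and $L_0$. Therefore
$$\Pi-\Pi_0=-\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\big[(L-z)^{-1}-R_0(z)\big]\,dz$$
has norm at most $36\alpha/\varrho=72\alpha p/\gamma^2$ on $L^p$. ∎

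### A.3. Proof of Lemma 5.2

Write $K=K_f$ and $h=h_\alpha$. Let $Q$ project onto a subspace of dimension $\min\{k,N\}$ that contains the range of $K$. By Lemma 4.1,
$$\tfrac12\mathrm{ex}(f)=\|Q(K-M)\|_{\rm HS}^2+\Big(\|(I-Q)M\|_{\rm HS}^2-\sum_{l>k}\nu_l^2\Big).\tag{3}$$
Since $h(0)=0$, we also have
$$\|h(K)-h(M)\|_{\rm HS}^2=\|Q(h(K)-h(M))\|_{\rm HS}^2+\|(I-Q)h(M)\|_{\rm HS}^2.\tag{4}$$
We compare the two right sides term by term.

Choose an orthonormal basis $e_a$ of the range of $Q$ with $Ke_a=\sigma_ae_a$. Then
$$\langle e_a,(h(K)-h(M))\psi_l\rangle=(h(\sigma_a)-h(\nu_l))\langle e_a,\psi_l\rangle.$$
The same identity holds with $h$ replaced by the identity map. As $h$ is 1-Lipschitz, the first term of (4) is at most the first term of (3).

The second terms vanish if $k\ge N$. Otherwise, let $d_l=\|(I-Q)\psi_l\|_2^2\in[0,1]$. These numbers sum to $N-k$, so $\sum_{l\le k}d_l=\sum_{l>k}(1-d_l)$. The second term of (3) is therefore
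$$\sum_{l\le k}\nu_l^2d_l-\sum_{l>k}\nu_l^2(1-d_l)\ \ge\ \sum_{l\le k}(\nu_l^2-\nu_{k+1}^2)d_l\ \ge\ \alpha^2\sum_{l\le m}d_l.$$
The last step uses $k\ge m$, Lemma 5.1, and $(1-\alpha)^2-(1-2\alpha)^2\ge\alpha^2$. The second term of (4) equals $\sum_{l\le m}h(\nu_l)^2d_l$, which is at most $\alpha^2\sum_{l\le m}d_l$. ∎

## B. Proof for the Illustrative Example

We prove Theorem 5.3. Assumptions (A1) and (A4) follow by summing the listed weights. In (A2), the only set to check is $\{\mathsf z\}$. For (A3),
$$\phi(T_1,S_1)=\frac{2\tau\alpha^2}{1+\eta},\quad\phi(T_1,S_2)=\frac{\alpha^2}{1+\eta},\quad\phi(T_2,S_2)=\frac\alpha4,\quad\phi(T_2,S_1)=0.$$

Since $k\ge N=5$, we have $K_f=M$. This is a Markov kernel with off-diagonal entries $w(x,x')/(2w(x))$. The PFA score of class $j$ at $\mathsf z$ is the transition probability $M^t(\mathsf z,\mathsf s_j)$.

In each step, the chain enters $\mathsf s_1$ with probability at most $\tau\alpha^2$, and it leaves $\mathsf s_1$ with probability $\alpha/2$. Hence
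$$M^t(\mathsf z,\mathsf s_1)\le\min\{t\tau\alpha^2,\ 2\tau\alpha\}.$$

Order the clusters as $S_1,T_1,T_2,S_2$. The chain stays in its cluster with probability at least $1-\alpha/2$. From any vertex outside $S_2$, it advances to the next cluster with probability at least $\alpha/8$. If $x$ lies $d$ clusters before $S_2$ and $t\le1/\alpha$, this gives
$$M^t(x,\mathsf s_2)\ge\tfrac12\tbinom td(\alpha/8)^d.\tag{5}$$
There are three cases.

- If $t\le257\tau$, then $t\le1/\alpha$. Moving directly to $\mathsf s_2$ and staying there has probability at least $\alpha^2/(4\eta)=275\tau^2\alpha^2>t\tau\alpha^2$.
- If $257\tau<t\le1/\alpha$, then (5) with $d=2$ gives $M^t(\mathsf z,\mathsf s_2)\ge t(t-1)\alpha^2/256>t\tau\alpha^2$.
- If $t>1/\alpha$, apply (5) to the last $\lfloor1/\alpha\rfloor$ steps, with $d\le3$. This gives $M^t(\mathsf z,\mathsf s_2)\ge(1-3\alpha)^3/6144>1/7000>2\tau\alpha$.

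So $\mathsf z$ is always misclassified, and the error is at least $\eta/(2+\eta)\ge\eta/3$. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Theorem 5.4

Let $p=\gamma^2\Delta/(800\alpha^2)$. If $p<2$, the claimed bound exceeds 1. Otherwise $\Delta\le\alpha$ gives $2\le p\le\gamma^2/(800\alpha)$, so Lemmas 5.1 and 5.2 apply.

Recall $q_j=-L\mathbf 1_{S_j}$. It equals $\phi(\{x\},S_j)$ outside $S_j$ and $-\phi(\{x\},\mathcal X\setminus S_j)$ on $S_j$. By (A1), $\|q_j\|_\infty\le\alpha$ and $\|q_j\|_1=2w(S_j,\mathcal X\setminus S_j)\le2\alpha w(S_j)$. Hence
$$\|q_j\|_p^p\le2\alpha^pw(S_j).$$

The flux head maximizes $s_j=2h_\alpha(K_f)\mathbf 1_{S_j}$. By Lemma 5.1,
$$s_j=\Pi_0q_j+\underbrace{(\Pi-\Pi_0)q_j}_{\xi_j}+\underbrace{2\big(h_\alpha(K_f)-h_\alpha(M)\big)\mathbf 1_{S_j}}_{\zeta_j}.$$
On $T_i$, the first term equals $\phi(T_i,S_j)$. A misclassified target point must therefore satisfy $|\xi_j|\ge\Delta/4$ or $|\zeta_j|\ge\Delta/4$ for some $j$.

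By Markov's inequality and Lemma 5.1, the first event has mass at most
$$\sum_j\Big(\frac4\Delta\Big)^p\|\xi_j\|_p^p\le2w(S)\Big(\frac{288\,\alpha^2p}{\gamma^2\Delta}\Big)^p=2w(S)(0.36)^p\le2w(S)e^{-p}.$$
By Lemma 5.2, $\|\zeta_j\|_2^2\le2\,\mathrm{ex}(f)\,w(S_j)$. So the second event has mass at most $32\,\mathrm{ex}(f)\,w(S)/\Delta^2$. Divide by $w(T)$ and apply (A4). ∎

### C.2. Proof of Theorem 5.7(a)

Theorem 5.4 gives $\mathcal E_T(\hat g)\le\pi_{\min}/4$. So at least three quarters of the mass of each $T_i$ lies in $\hat T_i$. On $T_i$ we then have
$$\Pi_0\mathbf 1_{\hat T_i}\ge3/4,\qquad\Pi_0\mathbf 1_{\hat T_j}\le1/4\quad(j\ne i).$$
Let $p=\gamma^2/(800\alpha)$. The hypothesis and $\Delta\le\alpha$ give $p\ge2$. By Lemmas 4.1 and 5.1, the scores of $\tilde g$ are $\Pi\mathbf 1_{\hat T_j}$. A mistake therefore requires $|(\Pi-\Pi_0)\mathbf 1_{\hat T_j}|\ge1/4$ for some $j$. This event has mass at most
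$$\sum_j(288\alpha p/\gamma^2)^p\,w(\hat T_j)=(0.36)^pw(T)\le e^{-p}w(T).\qquad∎$$

## D. Proofs of the Lower Bounds

We specify vertex masses and the weights of edges between distinct vertices. Self-loops carry the remaining mass, and the total mass is normalized to 1 at the end.

Every graph below satisfies $w(x,x)\ge w(x)/2$, so it arises from an augmentation scheme. Indeed, choose the edge $\{x,x'\}$ as a natural example with probability $4w(x,x')$, and augment it to a uniformly random endpoint. Assign the remaining probability to single vertices.

### D.1. Arms

An **arm** with drift $\beta\le1/2$, length $n$ and mass $\omega$ is a path on vertices $1,\dots,n$, attached to a hub numbered 0. Put $\omega_l=\omega(1-\beta)^{l-1}$ and
$$w(l)=\beta\omega_l\quad(1\le l<n),\qquad w(n)=\omega_n,\qquad w(l-1,l)=\beta\omega_l/8.$$
The vertices $l,\dots,n$ have total mass $\omega_l$. Path edges use at most a quarter of the mass of each arm vertex. Vertex $n$ is the **tip**.

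Let $H=8n/\beta$. Let $D$ be the Laplacian of the path edges, acting on functions on the arm with the hub value fixed at 0.

**Lemma D.1.**

(i) Path edges of total weight at least $\beta w(A)/8$ leave each subset $A$ of the arm.

(ii) $\langle g,Dg\rangle\ge(\beta^2/32)\|g\|_2^2$ for every $g$.

(iii) If $n$ is large enough, some $g$ has $\langle g,Dg\rangle<(\beta^2/8)\|g\|_2^2$.

(iv) $D$ maps the function $l/n$ to the constant $1/H$. The operator $G=(D+1/H)^{-1}$ is self-adjoint, has nonnegative entries, and satisfies $(G\mathbf 1)(n)\ge H/2$.

*Proof.* (i) If $l=\min A$, then the edge $(l-1,l)$ leaves $A$, and $w(A)\le\omega_l$.

(ii) Extend $g$ by $g(l)=g(n)$ for $l>n$. Then
$$\sum_{l\ge1}\beta\omega_l\,g(l)^2=\|g\|_2^2,\qquad\sum_{l\ge1}\beta\omega_l\,g(l-1)^2=(1-\beta)\|g\|_2^2.$$
By the triangle inequality,
$$8\langle g,Dg\rangle=\sum_{l\ge1}\beta\omega_l\big(g(l)-g(l-1)\big)^2\ge\big(1-\sqrt{1-\beta}\big)^2\|g\|_2^2\ge\frac{\beta^2}4\|g\|_2^2.$$

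(iii) For $g(l)=l$ we have $\langle g,Dg\rangle\le\omega/8$. As $n\to\infty$, $\|g\|_2^2$ tends to $\omega(2-\beta)/\beta^2>\omega/\beta^2$.

(iv) Direct substitution shows that $D$ maps the function $l$ to $\beta/8$, both for $l<n$ and for $l=n$. The matrix $D+1/H$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Apply $G$ to the inequality $(D+1/H)(l/n)\le2/H$ and evaluate at $l=n$. ∎

We use two consequences.

**Conductance.** Suppose a cluster consists of a hub and arms of drift at least $8\gamma$, and the hub holds more than half of its mass. Every set in (A2) then excludes the hub, so (i) gives (A2). Additional edges cannot destroy this property.

**Decoys.** A *decoy* is an arm of mass 1 and drift $8\gamma$ that is long enough for (iii) and has no further edges. If a graph has $k$ decoys, their test functions are orthogonal both in $L^2$ and for the quadratic form of $L$. Hence
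$$\lambda_k<8\gamma^2.\tag{6}$$
All other arms will have drift $\beta=16\gamma$, for which the constant in (ii) is exactly $8\gamma^2$.

### D.2. Proof of Theorem 5.5

Set
$$\beta=16\gamma,\qquad n=\lceil8\beta\tau\rceil,\qquad H=8n/\beta,\qquad\varepsilon=(1-\beta)^{n-1},$$
$$a=\alpha/2,\qquad y=aH/2,\qquad\theta=1/(8H).$$
We have $64\tau\le H\le64\tau+1/(2\gamma)$. So (2) gives $a\le1/(2H)$ and $y\le1/4$. Since $1-\beta\ge e^{-2\beta}$,
$$\varepsilon^2\ge e^{-32\beta^2\tau}=e^{-8192\gamma^2\tau}.\tag{7}$$

**Step 1: a symmetric graph $w^0$.** One cluster, the *bridge*, lies outside both domains. It consists of a hub with $k$ decoys and four arms of drift $\beta$ and length $n$:

- arms $A_1,A_2$ of mass $\varepsilon$, whose tips $\mathsf a_1,\mathsf a_2$ have mass $\varepsilon^2$;
- arms $B_1,B_2$ of mass 1, whose tips $\mathsf b_1,\mathsf b_2$ have mass $\varepsilon$.

The hub is heavier than all its arms together. Four further clusters are single vertices, called *terminals*: $\mathsf t_1,\mathsf t_2$ of mass $\varepsilon^2$, and $\mathsf s_1,\mathsf s_2$ of mass 1.

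Join $\mathsf t_i$ to $\mathsf a_i$ with weight $a\varepsilon^2$. Join $\mathsf s_j$ to each $x\in B_j$ with weight $a\,w(x)$.

Let $U_i=A_i\cup\{\mathsf t_i\}$ and $V_j=B_j\cup\{\mathsf s_j\}$. Define two vectors, zero where unspecified, by
$$\bar u(x)=w(x)\ \ (x\in A_1\cup A_2),\qquad\bar u(\mathsf t_i)=\varepsilon^2y,\qquad\bar v(\mathsf b_j)=1,\qquad\bar v(\mathsf s_j)=y.$$
Join each $x\in U_1\cup U_2$ to each $x'\in V_1\cup V_2$ with weight $\theta\,\bar u(x)\bar v(x')$.

Summing these weights gives two bounds.

- At a vertex $x$ of the four arms, edges other than path edges and loops have total weight at most $(a+4\theta)w(x)\le w(x)/H$.
- At any vertex $x$ defined so far, edges to other clusters have total weight at most $(a+4\theta y)w(x)=\frac54a\,w(x)\le\alpha w(x)$.

For $3\le i\le r$, let $T_i$ and $S_i$ be single vertices with $w(T_i)=4/(\kappa(r-2))$ and $w(S_i)=w(T_i)/2$. Join them with weight $\alpha w(S_i)$. Add isolated vertices until there are $m$ clusters.

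**Step 2: two eigenfunctions.** The graph is invariant under swapping $U_1$ with $U_2$. It is also invariant under swapping $V_1$ with $V_2$. Let $\mathcal H_U$ and $\mathcal H_V$ be the spaces of functions that are odd under the respective swaps. These functions are supported on $U_1\cup U_2$ and on $V_1\cup V_2$, respectively. Let $\mathcal H_e$ be the space of functions that are even under both swaps. The three spaces form an orthogonal decomposition that is invariant under the Laplacian $L^0$ of $w^0$.

There are no edges between $U_1$ and $U_2$. So $L^0$ acts on $\mathcal H_U$ as its principal submatrix on $U_1$. By the Perron–Frobenius theorem, its lowest eigenfunction $\psi_U\in\mathcal H_U$ can be taken positive on $U_1$. Normalize it by $\psi_U(\mathsf t_1)=1$. Define $\psi_V$ in the same way, with $\psi_V(\mathsf s_1)=1$. Both eigenvalues lie in $[0,\alpha]$, as one sees by testing the submatrix on the indicator of the terminal.

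Let $c(x)\le1/H$ be the total weight of non-path, non-loop edges at an arm vertex $x$, divided by $w(x)$. On $B_1$, the eigenvalue equation for $\psi_V$ reads
$$(D+c-\lambda)\psi_V=a\mathbf 1.$$
Since $\lambda\ge0$ and $\psi_V>0$ there, we get $(D+1/H)\psi_V\ge a\mathbf 1$, and hence $\psi_V\ge aG\mathbf 1$. In the same way, $\psi_U\ge aG\mathbf 1_{\mathsf a_1}$ on $A_1$. Lemma D.1(iv) now gives
$$\psi_V(\mathsf b_1)\ge y,\qquad\sum_{x\in A_1}w(x)\psi_U(x)\ge a\langle G\mathbf 1,\mathbf 1_{\mathsf a_1}\rangle\ge\varepsilon^2y.\tag{8}$$

**Step 3: two rewirings.** By (8), the numbers
$$c_U=\frac{\varepsilon^2y}{\sum_{x\in A_1}w(x)\psi_U(x)},\qquad c_V=\frac y{\psi_V(\mathsf b_1)}$$
lie in $(0,1]$. Define $u\in\mathcal H_U$ and $v\in\mathcal H_V$ by their nonzero values on $U_1$ and $V_1$:
$$u(x)=c_Uw(x)\ \ (x\in A_1),\qquad u(\mathsf t_1)=-\varepsilon^2y,\qquad v(\mathsf b_1)=c_V,\qquad v(\mathsf s_1)=-y.$$
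Then $|u|\le\bar u$ and $|v|\le\bar v$. Let $\mathcal K=\mathcal H_e\oplus\operatorname{span}\{\psi_U,\psi_V\}$. Oddness, disjointness of supports, and the choice of $c_U,c_V$ give
$$\sum_xu(x)g(x)=\sum_xv(x)g(x)=0\qquad\text{for all }g\in\mathcal K.\tag{9}$$
Define
$$w^\pm(x,x')=w^0(x,x')\pm\theta\big(u(x)v(x')+v(x)u(x')\big).$$

These weights are symmetric and nonnegative. At each vertex, the weights to two mirror-image vertices change by opposite amounts. The two images lie either both inside or both outside that vertex's cluster. So all marginals and leakages are unchanged. Path edges are also unchanged. Thus (A1) and (A2) hold for both graphs.

In both instances, let $S_j=\{\mathsf s_j\}$ for $j=1,2$. In $w^+$, let $T_1=\{\mathsf t_1\}$ and $T_2=\{\mathsf t_2\}$. In $w^-$, exchange these two labels. In either instance, for $i\le2$ and $j\ne i$,
$$\phi(T_i,S_i)=2\theta y^2=\alpha^2H/64\ge\tau\alpha^2,\qquad\phi(T_i,S_j)=0.$$
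For $i\ge3$, we have $\phi(T_i,S_i)=\alpha/2\ge\tau\alpha^2$ and $\phi(T_i,S_j)=0$. This proves (A3). Finally, $w(S)=2+2/\kappa\le4\le\kappa w(T)$, which is (A4).

**Step 4: the minimizers coincide.** Let $L^\pm$ be the Laplacians of $w^\pm$. By (9), $L^+$, $L^-$ and $L^0$ agree on $\mathcal K$. In particular, $\mathcal H_e$ is invariant under $L^\pm$, and so is its orthogonal complement $\mathcal H_U\oplus\mathcal H_V$.

The functions in $\mathcal H_U\oplus\mathcal H_V$ that vanish at $\mathsf t_1$ and $\mathsf s_1$ form a subspace of codimension two. They are supported on the four arms. Dropping all edges other than path edges and applying Lemma D.1(ii) gives $\langle g,L^\pm g\rangle\ge8\gamma^2\|g\|_2^2$ on this subspace.

Hence $L^\pm$ has at most two eigenvalues below $8\gamma^2$ on $\mathcal H_U\oplus\mathcal H_V$. The eigenfunctions $\psi_U$ and $\psi_V$ account for both, since $\alpha<8\gamma^2$. Every eigenfunction of $L^\pm$ with eigenvalue below $8\gamma^2$ therefore lies in $\mathcal K$, where the two operators agree. By (6) and Lemma 4.1(a), the two losses have the same minimizers.

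**Step 5: the error.** A transfer rule receives identical inputs on the two instances. Each of $\mathsf t_1,\mathsf t_2$ has different labels in the two. The rule's expected error, averaged over the instances, is therefore at least
$$\frac{\varepsilon^2}{w(T)}=\frac{\varepsilon^2}{2\varepsilon^2+4/\kappa}\ge\tfrac16\min\{1,\kappa\varepsilon^2\}.$$
Inequality (7) completes the proof. ∎

### D.3. Proof of Theorem 5.7(b)

Set $\beta=16\gamma$, $n=\lceil3\beta/(8\alpha)\rceil$ and $H=8n/\beta$. By (2), $3/\alpha\le H\le4/\alpha$. For $0\le l\le n$, put
$$g_l=1-l/n,\qquad c_l=1+2g_l-g_l^2\in[1,2].$$

**Construction.** For $i=1,2$, let $T_i$ consist of a hub $\mathsf t_i$ and one arm of drift $\beta$, length $n$ and mass 1. Give the hub mass
$$w(\mathsf t_i)=1+\sum_{l\ge1}w(l)c_l\in[2,3].$$
Let $S_i=\{\mathsf s_i\}$ have mass $w(T_i)$. Add the following edges.

- Join vertex $l\ge0$ of $T_i$ to $\mathsf s_i$ with weight $w(l)g_l/H$.
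- Join vertex $l\ge1$ of $T_i$ to the other hub with weight $w(l)c_l/(H(1+g_l))$.

For $i\ge3$, let $T_i$ and $S_i$ be single vertices of mass $w(T_1)$, joined with weight $\alpha w(T_1)$. The last cluster is a separate component, consisting of a hub of mass $k+1$ with $k$ decoys.

Every vertex of $T_1,T_2,S_1,S_2$ has leakage at most $3/H\le\alpha$, so (A1) holds. Assumption (A2) follows from Appendix D.1, and (A4) holds because $w(S)=w(T)$. Mismatched classes have no edges between the domains. Also $\phi(T_i,S_i)\ge2/(3H)\ge\alpha/6\ge\tau\alpha^2$, which gives (A3).

**The two tips have the same features.** Consider the symmetry that exchanges classes 1 and 2 in both domains. Let $g$ equal $g_l$ on $T_1$, $-g_l$ on $T_2$, and 0 elsewhere. Let $\chi=\mathbf 1_{\mathsf s_1}-\mathbf 1_{\mathsf s_2}$. At vertex $l\ge1$ of $T_1$, Lemma D.1(iv) gives
$$(Lg)(l)=\frac{-1+c_l+g_l^2}H=\frac{2g_l}H.$$
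At the hub,
$$(Lg)(\mathsf t_1)=\frac{1+\sum_{l\ge1}w(l)c_l}{H\,w(\mathsf t_1)}+\frac1H=\frac2H.$$
Thus $Lg-(2/H)g$ is a multiple of $\chi$. Moreover,
$$L\chi=-g/H+\phi(S_1,T_1)\,\chi.$$
So $\operatorname{span}\{g,\chi\}$ is invariant under $L$. The trace of $L$ on it is at most $3/H\le\alpha$, so both of its eigenvalues are below $8\gamma^2$.

Odd functions that vanish at $\mathsf t_1$ and $\mathsf s_1$ are supported on the two arms. As in Step 4 above, $L$ has at most two eigenvalues below $8\gamma^2$ on odd functions. Every eigenfunction with eigenvalue below $8\gamma^2$ is therefore the sum of an even function and an element of $\operatorname{span}\{g,\chi\}$. Both $g$ and $\chi$ vanish at the tips. By (6) and Lemma 4.1(a), every minimizer $f$ takes the same value at the two tips.

The tips belong to different classes. Each has mass $(1-\beta)^{n-1}\ge e^{-192\gamma^2/\alpha}$, and $w(T)\le4r$. This proves the bound. ∎

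### D.4. Proof of Proposition 5.8

Repeat the construction of Appendix D.2 with $r=2$, $n=1$ and $a=1/(2H)$. Then $H=8/\beta$, $\varepsilon=1$ and $y=1/4$. Keep the formulas for all edge weights. Give each terminal mass $2a/\alpha$, and increase the mass of the hub to at least $8a/\alpha$.

The weight leaving each terminal is at most $2a$, and the weight leaving the bridge is at most $8a$. So every cluster has average leakage at most $\alpha$.

Steps 2 and 4 use the terminal masses only through the bound $\alpha$ on terminal leakage, so they remain valid. In Step 3 we now obtain
$$\phi(T_i,S_i)=\frac{2\theta y^2}{2a/\alpha}=\frac\alpha{64}\ge\tau\alpha^2,\qquad\phi(T_i,S_j)=0\quad(j\ne i),$$
and $w(S)=w(T)$. The two instances give a transfer rule identical inputs and have opposite labels on all of $T$. Its expected error is at least $1/2$ on one of them. ∎
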